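# No Shattering Dimension Characterizes Distribution-Free Agnostic Outcome Indistinguishability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Peale, and Reingold (ALT 2022) studied outcome indistinguishability (OI) in four settings: realizable or agnostic, and distribution-specific or distribution-free. The two realizable settings are now characterized, by metric entropy and by the mutual fat-shattering dimension. We show that no shattering dimension characterizes distribution-free agnostic OI, even qualitatively. The dimension may be scale-sensitive, may depend jointly on predictors and distinguishers, and need not be monotone in either. The reason is that hardness need not have a small witness. For any $M>n$, we construct a task with sample complexity of order $n$ whose restrictions to $M$ individuals all have constant sample complexity.

Our examples use Boolean distinguishers and only the two constant predictors $0$ and $1$. For such tasks, the other three settings always need just $O(\varepsilon^{-2})$ examples. In the fourth, we show that every rate of convergence occurs up to polynomial factors, and that every number in $[1,\infty]$ occurs as the optimal approximation factor. We also give a non-local quantity that determines this factor to within an additive $1/2$.

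## 1 Introduction

A clinic wants to predict which patients will need follow-up care. An auditor will check, in each subpopulation on a list, whether the predicted number of cases matches the actual number. If the list is rich, the clinic may have too little data to pass every check. It might then set a modest goal: to do as well as the better of two trivial policies, predicting follow-up for everybody or for nobody. Under classification error, a majority vote on a few examples meets this goal. We show that under the auditor's error, no shattering dimension can tell whether the goal is achievable.

The auditor's error is the objective of no-access *outcome indistinguishability* (Dwork et al., 2021), or equivalently of *multiaccuracy* (Hébert-Johnson et al., 2018). The learner sees examples $(x,o)$ with $x\sim\mu$ and $o\sim\mathrm{Ber}(p^*(x))$. The error of a predictor $p$ against a distinguisher class $\mathcal D$ is
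$$\|p-p^*\|_{\mu,\mathcal D}=\sup_{d\in\mathcal D}\big|\mathbb E_{x\sim\mu}[d(x)(p(x)-p^*(x))]\big|.$$
In the realizable setting, $p^*$ belongs to a known class $\mathcal P$. In the agnostic setting, $p^*$ is arbitrary and the learner competes with the best member of $\mathcal P$. The distribution $\mu$ may be known (distribution-specific) or unknown (distribution-free).

### 1.1 Sample Complexity Characterizations

Hu, Peale, and Reingold (2022), henceforth HPR, characterized distribution-specific realizable OI by metric entropy. For distribution-free OI with $\mathcal P=[0,1]^X$, they showed that the sample complexity is $(1/\varepsilon)^{O(1)}\mathsf{fat}_{\mathcal D}(\Theta(\varepsilon))$. Hu and Peale (2023) then handled distribution-free realizable OI for every $\mathcal P$, using the largest set that both $\mathcal P$ and $\mathcal D$ fat-shatter.

For agnostic OI, HPR showed that deleting distinguishers can make learning much harder. This excludes dimensions that are monotone in $\mathcal D$, but it leaves two ways to extend the theory.

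The first is to use a non-monotone notion of shattering, which asks for some patterns to be present and others to be absent. The second is to allow an approximation factor. When $\mu$ is known, the distinguisher-covering algorithm of HPR gets within three times the optimal error with no increase in its sample size (their Lemma 9), so their separation disappears at factor $3$.

We show that in the distribution-free setting both approaches fail, even in combination.

### 1.2 Hedging and Hidden Slabs

Suppose the distinguishers are indicators of subpopulations. The error of the predictor $0$ is then the largest mass of positive examples in a subpopulation, and the error of the predictor $1$ is the largest mass of negative examples. Empirical estimates of these two maxima can be much too large. However, a learner that outputs a suitable constant between $0$ and $1$ can tolerate overestimates by a factor of $2$ at no cost.

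We use this tolerance as a budget. Give each individual a coordinate in $\mathbb F_2^j$, and require every subpopulation to lie in an affine hyperplane of that coordinate. On any $j$ individuals this constraint is invisible. On a large population it can halve the maximum mass.

One constraint therefore fits within the budget, however large $j$ is. Two constraints, of dimensions $n<M$, exceed it. The learner must then resolve one of them, and it chooses the cheaper one, at a cost of about $n$ examples. Yet the constraint that forces this cost cannot be seen on any $M$ individuals. Iterating the construction defeats every shattering dimension.

### 1.3 Our Contributions

Let $\mathcal P_{01}$ consist of the constant predictors $0$ and $1$, and let $\mathcal D\subseteq\{0,1\}^X$ with $X$ countable.

Our main result is **Theorem 6**. If a shattering dimension is finite at all scales for every such task with an $O(\varepsilon^{-2})$ rate, then it is also finite at all scales for a task that cannot be learned with *any* approximation factor. The theorem holds for a broader family of criteria, which includes worst-case Rademacher averages and worst-case transductive errors. **Theorem 7** is its quantitative counterpart: the size of the smallest hard restriction is not bounded by any function of the sample complexity.

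We then compare known and unknown distributions. For $\mathcal P_{01}$ and Boolean distinguishers, at constant confidence, the picture is as follows.

| | Distribution-specific | Distribution-free |
|---|---|---|
| Realizable | at most one example | at most one example |
| Agnostic | factor $1$ with $O(\varepsilon^{-2})$ examples (Lemma 10) | any optimal factor in $[1,\infty]$ (Theorem 11); any rate (Theorem 12) |

The failure of approximation extends beyond constant predictors. **Theorem 13** shows that it occurs for every predictor class with two members that stay a fixed distance apart on infinitely many individuals. Every other finite predictor class is learnable with factor $3$.

Finally, we identify what can replace a dimension. For $\mathcal P_{01}$ and any nonnegative distinguishers, **Theorem 14** determines the optimal factor to within an additive $1/2$. The quantity it uses compares a sample with a population of unbounded size. We do not give a corresponding formula for general pairs $(\mathcal P,\mathcal D)$.

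### 1.4 Related Work

The closest work is the agnostic lower bound of HPR (their Lemma 28). It also uses two predictors, and we take from it the use of hidden linear functions over a finite field. Their linear function is hidden in the outcomes, and their bound holds when $\mu$ is known. Ours are hidden in $\mu$. Hu and Peale (2023) set the agnostic case aside because of its non-monotonicity. Recent sharp rates for multicalibration and OI, such as those of Collina et al. (2026) and Noarov and Roth (2026), concern absolute error rather than error relative to a predictor class.

Impossibility theorems for dimensions are known in other models. Ben-David et al. (2019) obtain one from independence of set theory, and Brukhim et al. (2025) obtain one for bandits. Lechner and Ben-David (2023) obtain one for distribution learning by constructing classes with arbitrarily slow rates, and our Theorem 12 follows their idea of taking a union with one component per accuracy level. Slow rates alone do not exclude a scale-sensitive dimension, since fat-shattering dimensions can grow arbitrarily fast. Theorem 6 therefore needs a different argument. Lemma 15 is an analogue of the compactness theorem of Asilis et al. (2024).

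Blais, Ferreira Pinto, and Harms (2021) derive testing lower bounds from domains on which every small set is shattered, and our lower bound uses the same mechanism. The factor-$3$ selection argument goes back to Yatracos (1985). Bousquet, Kane, and Moran (2019) showed that mixing hypotheses improves the factor in density estimation. Weights proportional to squares, as in Lemma 4, also appear in randomized social choice (Anshelevich and Postl, 2017).

### 1.5 Paper Organization

Section 2 gives definitions. Section 3 constructs the distinguisher classes and bounds their sample complexity. Section 4 proves the impossibility theorem. Section 5 compares known and unknown distributions, and Section 6 gives the non-local characterization.

## 2 Preliminaries

All domains $X$ are non-empty and countable, and all classes are non-empty. Logarithms are to base $2$. For a finite measure $\nu$ on $X$, we write $\nu(f)=\sum_x\nu(x)f(x)$. Learners may be randomized, improper, and inefficient.

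### 2.1 Agnostic OI

Fix $\mathcal P\subseteq[0,1]^X$ and $\mathcal D\subseteq[-1,1]^X$. Given $\mu$ and $p^*\in[0,1]^X$, write
$$\mathrm{err}(p)=\|p-p^*\|_{\mu,\mathcal D},\qquad \mathrm{OPT}=\inf_{p\in\mathcal P}\mathrm{err}(p).$$

**Definition 1 (Sample complexity).** For a real $\alpha\ge1$, let $\mathsf{SAMP}_\alpha(\mathcal P,\mathcal D,\varepsilon,\delta)$ be the least $n$ for which some learner, given $n$ examples, achieves
$$\Pr[\mathrm{err}(p)\le\alpha\,\mathrm{OPT}+\varepsilon]\ge1-\delta\quad\text{for all }\mu\text{ and }p^*.$$
The pair $(\mathcal P,\mathcal D)$ is *$\alpha$-learnable* if this number is finite for all $\varepsilon,\delta\in(0,1)$.

The case $\alpha=1$ is the quantity $\mathsf{SAMP\text{-}DF\text{-}A}$ of HPR.

We use the following uniform convergence theorem (Talagrand, 1994). For a family of sets of VC dimension $v$, a sample of size $O((v+\log(2/\delta))/\eta^2)$ estimates all of their probabilities within $\eta$, with probability at least $1-\delta$.

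### 2.2 Restrictions and Local Criteria

The *restriction* of $(\mathcal P,\mathcal D)$ to $S\subseteq X$ is the pair $(\mathcal P|_S,\mathcal D|_S)$. Two pairs are *isomorphic* if a bijection between their domains carries one to the other. Sample complexity is invariant under isomorphism and does not increase under restriction.

**Definition 2 (Local criterion).** A *local criterion* assigns to each pair a sequence $\varphi_s(\mathcal P,\mathcal D)\in[0,\infty]$, $s=1,2,\dots$, subject to one condition: if every restriction of $(\mathcal P,\mathcal D)$ to at most $s$ individuals is isomorphic to a restriction of $(\mathcal P',\mathcal D')$, then
$$\varphi_s(\mathcal P,\mathcal D)\le\varphi_s(\mathcal P',\mathcal D').$$
The criterion *accepts* the pair if $\varphi_s(\mathcal P,\mathcal D)\to0$.

The supremum of any nonnegative isomorphism invariant over samples of size $s$ is a local criterion. Examples are the worst-case Rademacher average, the worst-case transductive error, and the worst-case empirical metric entropy divided by $s$.

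Definition 2 also covers every *shattering dimension*. By this we mean an arbitrary rule that declares a finite set $S$ to be $\gamma$-shattered or not, according to the isomorphism type of $(\mathcal P|_S,\mathcal D|_S)$. We require only that a shattered set remain shattered when $\gamma$ decreases. Let $\dim_\gamma$ be the supremum of the sizes of $\gamma$-shattered sets, and put
$$\varphi_s=\sup\big(\{0\}\cup\{\gamma>0:\text{some set of size }s\text{ is }\gamma\text{-shattered}\}\big).$$
This is a local criterion. It accepts a pair exactly when $\dim_\gamma<\infty$ for all $\gamma>0$.

### 2.3 Two Constant Predictors

Unless stated otherwise, $\mathcal P=\mathcal P_{01}$ and $\mathcal D\subseteq[0,1]^X$, and we omit $\mathcal P$ from the notation.

We describe an instance by the measures $a=p^*\mu$ and $b=(1-p^*)\mu$ of positive and negative examples. Every pair of nonnegative measures with total mass $1$ arises in this way. Define
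$$F(\nu)=\sup_{d\in\mathcal D}\nu(d).$$
Then
$$\mathrm{err}(p)=\sup_{d\in\mathcal D}\big|a((1-p)d)-b(pd)\big|,\qquad \mathrm{OPT}=\min\{F(a),F(b)\}.\tag{1}$$
Both terms inside the absolute value are nonnegative. Hence a constant predictor $c\in[0,1]$ satisfies
$$\mathrm{err}(c)\le\max\{(1-c)F(a),\ cF(b)\}.\tag{2}$$
Given $n$ examples, $\hat a$ and $\hat b$ denote the measures that put mass $1/n$ on each positive and each negative example, respectively.

## 3 Sample Complexity of Slab Classes

For each dyadic rational $r\in(0,1)$, with denominator $2^k$ in lowest terms, fix a field $\mathbb F$ of order $2^k$ and a set $C\subseteq\mathbb F$ of size $r2^k$. A *slab* of density $r$ in $\mathbb F^j$ is a set $\ell^{-1}(C)$, where $\ell:\mathbb F^j\to\mathbb F$ is a non-constant affine map. A *random slab* is obtained by choosing such an $\ell$ uniformly. For $r=1/2$, the slabs are the affine hyperplanes of $\mathbb F_2^j$.

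Slabs have three elementary properties.

- **(S1)** Any $j$ points lie in a slab. Indeed, they lie in an affine hyperplane, and we can choose $\ell$ to take a constant value in $C$ on it.
- **(S2)** Every slab contains an $r$ fraction of $\mathbb F^j$. A random slab contains any fixed point with probability $r$, because the constant term of $\ell$ is uniform and independent of its linear part.
- **(S3)** There are at most $2^{k(j+1)}$ slabs.

A *profile* is a sequence $\rho=(\rho_1,\rho_2,\dots)$ of dyadic rationals in $(0,1]$. An index $j$ is *active* if $\rho_j<1$. For active $j$, let $2^{k_j}$ be the denominator of $\rho_j$. Let $V_j$ be the $j$-dimensional space over the corresponding field, with its slabs of density $\rho_j$.

An individual in the *block* $X_\rho$ consists of a tag in $\mathbb N$ and a coordinate $z_j\in V_j$ for each active $j$, with only finitely many coordinates nonzero. A subset of $X_\rho$ is *admissible* if, for every active $j$, its projection to $V_j$ lies in a slab. Subsets of admissible sets are admissible.

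For a non-empty countable family $\Gamma$ of profiles, let $X_\Gamma$ be the disjoint union of their blocks. The *slab class* $\mathcal D_\Gamma\subseteq\{0,1\}^{X_\Gamma}$ consists of the indicators of admissible subsets of single blocks. We write $\mathcal D_\rho$ when $\Gamma=\{\rho\}$.

For an integer $t\ge0$, define
$$\tau(t)=\inf_{\rho\in\Gamma}\prod_{j>t}\rho_j,\qquad h(t)=\sup_{\rho\in\Gamma}\sum_{\text{active }j\le t}k_j(j+1).$$
Here $h(t)$ measures the cost of resolving the constraints up to $t$, and $\tau(t)$ measures the effect of ignoring the rest. The two bounds below show that the threshold is $2\alpha\tau(t)=1$.

### 3.1 Lower Bound

**Lemma 3.** *Let $\alpha\ge1$ and $\varepsilon>0$. If $2\alpha\tau(t)<1-8\varepsilon$, then*
$$\mathsf{SAMP}_\alpha(\mathcal D_\Gamma,\varepsilon,1/3)>t-2\log(1/\varepsilon)-9.$$
*The same bound holds for some restriction of $\mathcal D_\Gamma$ to a finite set.*

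*Proof.* Let $n=\lfloor t-2\log(1/\varepsilon)-9\rfloor$. We may assume $n\ge0$. Fix a learner that uses $n$ examples, and put
$$m=n+2,\qquad \beta=2^{m-t+2}\le\varepsilon^2/32.$$
Choose $\rho\in\Gamma$ and a finite set $E$ of its active indices above $t$ such that $\pi=\prod_{j\in E}\rho_j$ satisfies $2\alpha\pi<1-8\varepsilon$.

*The hard instances.* Take integers $K\ge1/\varepsilon$ and $L\ge2m^2/\beta$, and regard $[L]\times[K]$ as a set of tags. Let $\nu$ be uniform on the individuals of $X_\rho$ that have such a tag and have $z_j=0$ for all active $j\notin E$. By (S2), $F(\nu)\le\pi$.

Let $\theta$ consist of a uniformly random function $g:[L]\to[K]$ and a random slab $S_j\subseteq V_j$ for each $j\in E$, all independent. Let $A_\theta$ be the set of individuals in the support of $\nu$ whose tag has the form $(i,g(i))$ and who have $z_j\in S_j$ for all $j\in E$. This set is admissible, using (S1) for the indices outside $E$. It satisfies $\nu(A_\theta)\le1/K\le\varepsilon$. Let $\nu_\theta$ be uniform on $A_\theta$.

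The *positive instance* is $(a,b)=(\nu_\theta/2,\nu/2)$, and the *negative instance* is $(a,b)=(\nu/2,\nu_\theta/2)$. Both live on the finite support of $\nu$. In both, $\mathrm{OPT}\le\pi/2$, so success requires
$$\mathrm{err}(p)\le\alpha\pi/2+\varepsilon<1/4-\varepsilon.\tag{3}$$
Using the indicator of $A_\theta$ in (1) gives
$$\mathrm{err}(p)\ge\begin{cases}(1-\nu_\theta(p)-\varepsilon)/2&\text{in the positive instance},\\ (\nu_\theta(p)-\varepsilon)/2&\text{in the negative instance}.\end{cases}\tag{4}$$

*Comparison with a null experiment.* Draw $\theta$, and then draw $m$ independent individuals from $\nu_\theta$. The tuple of tags and the tuples of $j$-th coordinates, $j\in E$, are mutually independent.

Conditioned on the first components of the tags being distinct, their second components are independent and uniform. The tuple of tags is therefore within total variation distance $m^2/L$ of uniform. By Lemma 16 in the appendix, the tuple of $j$-th coordinates is within $2^{m-j+1}$ of uniform. So the law of the $m$ individuals is within
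$$m^2/L+\sum_{j>t}2^{m-j+1}\le\beta$$
of $\nu^m$.

Now run the learner on either instance with random $\theta$, and draw two further individuals $y,y'$ independently from $\nu_\theta$. The outcomes are fair bits. Conditioned on them, at most $m$ individuals come from $\nu_\theta$, and the others come independently from $\nu$. Hence the law of $(p,y,y')$ is within $\beta$ of its law in the *null experiment*, in which all individuals are independent draws from $\nu$ and all outcomes are independent fair bits.

The product $(p(y)-\nu(p))(p(y')-\nu(p))$ lies in $[-1,1]$ and has mean zero in the null experiment. In either instance, it follows that
$$\mathbb E\big[(\nu_\theta(p)-\nu(p))^2\big]=\mathbb E\big[(p(y)-\nu(p))(p(y')-\nu(p))\big]\le2\beta.$$
By Markov's inequality, $|\nu_\theta(p)-\nu(p)|\le\varepsilon$ except with probability $2\beta/\varepsilon^2\le1/16$.

*Conclusion.* In the null experiment, one of the events $\nu(p)\le1/2$ and $\nu(p)\ge1/2$ has probability at least $1/2$. Choose the positive instance in the first case and the negative instance in the second. By (4), we then have $\mathrm{err}(p)\ge1/4-\varepsilon$ with probability at least $1/2-\beta-1/16>1/3$. For some fixed $\theta$, the learner therefore violates (3) with probability greater than $1/3$. ∎

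### 3.2 Upper Bound

We first show that estimating $F(a)$ and $F(b)$ within a factor of $2\alpha$ suffices for learning with factor $\alpha$.

**Lemma 4 (Hedging).** *Let $\mathcal D\subseteq[0,1]^X$, $\alpha\ge1$, and $\eta\ge0$. Suppose $u,v\ge0$ satisfy*
$$F(a)-\eta\le u\le2\alpha F(a)+\eta,\qquad F(b)-\eta\le v\le2\alpha F(b)+\eta.$$
*Let $c=u^2/(u^2+v^2)$, with $c=1/2$ if $u=v=0$. Then $\mathrm{err}(c)\le\alpha\,\mathrm{OPT}+2\eta$.*

*Proof.* Since $2uv\le u^2+v^2$, we have $(1-c)u\le v/2$. Therefore
$$(1-c)F(a)\le v/2+\eta\le\alpha F(b)+2\eta.$$
Also $(1-c)F(a)\le\alpha F(a)$. Together these give $(1-c)F(a)\le\alpha\,\mathrm{OPT}+2\eta$. By symmetry, $cF(b)$ obeys the same bound. Now apply (2). ∎

**Lemma 5.** *Let $\alpha\ge1$ and $\varepsilon,\delta\in(0,1)$. If $2\alpha\tau(t)\ge1-\varepsilon/4$, then*
$$\mathsf{SAMP}_\alpha(\mathcal D_\Gamma,\varepsilon,\delta)\le O\big(\varepsilon^{-2}(h(t)+\log(2/\delta))\big).$$

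*Proof.* A *box* is specified by a block and one slab for each of its active indices $j\le t$. It consists of all individuals of the block whose coordinates lie in these slabs. Let $G(\nu)$ be the supremum of $\nu(Q)$ over boxes $Q$. We claim that every finite measure $\nu$ satisfies
$$\tau(t)\,G(\nu)\le F(\nu)\le G(\nu).\tag{5}$$
The second inequality holds because every admissible set lies in a box. For the first, take a box $Q\subseteq X_\rho$ and choose independent random slabs for all active $j>t$. The individuals of $Q$ whose coordinates lie in all of these slabs form an admissible set. By (S2), its expected measure is $\nu(Q)\prod_{j>t}\rho_j$. This proves (5).

A set shattered by boxes lies in a single block. By (S3), boxes have at most $2^{h(t)}+1$ traces on that block, counting the empty trace. So their VC dimension is at most $h(t)+1$.

Apply uniform convergence to the families $\{Q\times\{1\}\}$ and $\{Q\times\{0\}\}$. With the stated number of examples, with probability at least $1-\delta$, the numbers $u=G(\hat a)$ and $v=G(\hat b)$ are within $\varepsilon/4$ of $G(a)$ and $G(b)$. On this event, (5) and the hypothesis give
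$$F(a)-\varepsilon/4\le u\le\big(2\alpha\tau(t)+\varepsilon/4\big)G(a)+\varepsilon/4\le2\alpha F(a)+\varepsilon/2,$$
and likewise for $v$. Lemma 4 with $\eta=\varepsilon/2$ completes the proof. ∎

## 4 Impossibility of a Local Characterization

We can now state the main result.

**Theorem 6.** *Suppose a local criterion accepts $(\mathcal P_{01},\mathcal D)$ for every Boolean class $\mathcal D$ that satisfies, for some constant $C_{\mathcal D}$,*
$$\mathsf{SAMP}_1(\mathcal D,\varepsilon,\delta)\le C_{\mathcal D}\,\varepsilon^{-2}\log(2/\delta)\quad\text{for all }\varepsilon,\delta\in(0,1).$$
*Then it also accepts $(\mathcal P_{01},\mathcal D^*)$ for a Boolean class $\mathcal D^*$ with*
$$\mathsf{SAMP}_\alpha(\mathcal D^*,1/10,1/3)=\infty\quad\text{for every }\alpha\ge1.$$

In particular, no shattering dimension characterizes $\alpha$-learnability for any fixed $\alpha$, or learnability with some finite factor. The next theorem isolates the phenomenon responsible.

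**Theorem 7.** *For every $\alpha\ge1$ and all integers $M>n\ge1$, there is a Boolean class $\mathcal D$ on a finite domain such that, for all $\varepsilon,\delta\in(0,1)$:*

1. $\mathsf{SAMP}_\alpha(\mathcal D,1/32,1/3)>n-20$;
2. $\mathsf{SAMP}_\alpha(\mathcal D,\varepsilon,\delta)\le O(\varepsilon^{-2}(n+\log(2/\delta)))$;
3. $\mathsf{SAMP}_\alpha(\mathcal D|_S,\varepsilon,\delta)\le O(\varepsilon^{-2}\log(2/\delta))$ *whenever* $|S|\le M$.

*The implied constants depend only on $\alpha$.*

Both proofs use the fact that constraints with large indices are invisible on small sets.

**Lemma 8.** *Suppose $\rho'\in\Gamma$ and $\rho_j=\rho'_j$ for all $j<s$. Then every restriction of $\mathcal D_\rho$ to at most $s$ individuals is isomorphic to a restriction of $\mathcal D_\Gamma$.*

*Proof.* Let $S\subseteq X_\rho$ have at most $s$ elements. Map $S$ injectively into $X_{\rho'}$ by keeping the coordinates with index below $s$, setting all other coordinates to zero, and assigning distinct tags.

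By (S1), the admissibility of a set of at most $s$ individuals depends only on the coordinates with index below $s$. So a subset of $S$ is admissible exactly when its image is. Since admissibility passes to subsets, each of the two restricted classes consists of the indicators of these admissible subsets. The other blocks of $\Gamma$ contribute only the zero function, which is already present. ∎

*Proof of Theorem 7.* Choose a dyadic $r\in[1/(2\alpha),3/(5\alpha)]$. Let $\rho$ have exactly two active indices, with $\rho_n=\rho_M=r$.

We have $2\alpha\tau(n-1)=2\alpha r^2\le18/25<3/4$. Lemma 3 with $\varepsilon=1/32$ gives a finite restriction $\mathcal D$ of $\mathcal D_\rho$ that satisfies item 1.

We also have $2\alpha\tau(n)=2\alpha r\ge1$ and $h(n)=O(n)$. Lemma 5 gives item 2 for $\mathcal D_\rho$, and hence for $\mathcal D$.

Finally, let $\rho'$ be obtained from $\rho$ by setting $\rho'_M=1$. For this profile, $2\alpha\tau(0)\ge1$ and $h(0)=0$. Lemma 5 gives the bound in item 3 for $\mathcal D_{\rho'}$, and Lemma 8 with $s=M$ transfers it to $\mathcal D|_S$. ∎

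*Proof of Theorem 6.* For a set $J$ of positive integers, let $\rho^J$ be the profile equal to $1/2$ on $J$ and to $1$ elsewhere. We choose integers $0=t_0<t_1<t_2<\cdots$ inductively.

Given $J_m=\{t_1,\dots,t_m\}$, consider all ways of adding one more constraint:
$$\Gamma_m=\{\rho^{J_m\cup\{t\}}:t>t_m\}.$$
This family has $\tau(t_m)=1/2$ and $h(t_m)<\infty$. By Lemma 5, $\mathcal D_{\Gamma_m}$ has the rate in the hypothesis, so the criterion accepts it. Choose $t_{m+1}>t_m$ such that
$$\varphi_s(\mathcal D_{\Gamma_m})\le\frac1{m+1}\quad\text{for all }s>t_{m+1}.$$

Let $J=\{t_1,t_2,\dots\}$ and $\mathcal D^*=\mathcal D_{\rho^J}$. Suppose $t_{m+1}<s\le t_{m+2}$. On indices below $s$, the profile $\rho^J$ agrees with $\rho^{J_{m+1}}$, which belongs to $\Gamma_m$. Lemma 8 and Definition 2 give
$$\varphi_s(\mathcal D^*)\le\varphi_s(\mathcal D_{\Gamma_m})\le\frac1{m+1}.$$
Thus the criterion accepts $\mathcal D^*$.

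Since $J$ is infinite, $\mathcal D^*$ has $\tau(t)=0$ for all $t$. Lemma 3 applies with $\varepsilon=1/10$ for every $\alpha$ and every $t$, so the sample complexity is infinite. ∎

**Remark 9.** Quantitative characterizations fail even if they are claimed only for finite domains. Suppose that on finite domains each $\dim_\gamma$ is bounded by a nondecreasing function of $\mathsf{SAMP}_\alpha(\cdot,\varepsilon_\gamma,1/3)$, for some $\varepsilon_\gamma>0$. A shattering dimension is the supremum of its values on finite restrictions. So it is finite at all scales for every $1$-learnable pair, and hence for $\mathcal D^*$. By Lemma 3, the finite restrictions of $\mathcal D^*$ then have bounded dimension at each scale but unbounded sample complexity.

## 5 Separation between Distribution-Free and Distribution-Specific OI

The distribution-free lower bounds of HPR fix a hard distribution and allow the learner to know it. We show that in the agnostic setting this method can miss all of the difficulty.

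### 5.1 Known Distributions

For $\mathcal P_{01}$, a single outcome identifies the target in either realizable setting. The distribution-specific agnostic setting is also easy.

**Lemma 10.** *For every $\mathcal D\subseteq[0,1]^X$ and every known $\mu$, a learner with $O(\varepsilon^{-2}\log(2/\delta))$ examples achieves error at most $\mathrm{OPT}+\varepsilon$ with probability at least $1-\delta$. The implied constant is absolute.*

*Proof.* Put $\eta=\varepsilon/4$. Using $\mu$, choose $d\in\mathcal D$ with $\mu(d)\ge F(\mu)-\eta$. By Hoeffding's inequality, with probability at least $1-\delta$, the numbers $u=\hat a(d)$ and $v=\hat b(d)$ are within $\eta$ of $a(d)$ and $b(d)$. Output $c=u/(u+v)$, or $c=1/2$ if $u+v=0$.

Since $F(a)\le F(\mu)\le u+v+3\eta$, we have
$$(1-c)F(a)\le v+3\eta\le F(b)+4\eta.$$
Also $(1-c)F(a)\le F(a)$, so this term is at most $\mathrm{OPT}+\varepsilon$. The same argument applies to $cF(b)$, and (2) finishes the proof. ∎

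### 5.2 Unknown Distributions

**Theorem 11.** *For every $\alpha_0\in[1,\infty]$, there is a Boolean class $\mathcal D$ that is $\alpha$-learnable exactly for the real numbers $\alpha\ge\alpha_0$. If $\alpha_0$ is finite, $O(\varepsilon^{-2}\log(2/\delta))$ examples suffice at factor $\alpha_0$.*

*Proof.* Choose dyadic rationals $r_i\in(0,1)$ with $r_i\ge1/(2\alpha_0)$ and $r_i\to1/(2\alpha_0)$. For each $i\ge1$, let $\Gamma$ contain the profile whose only active index is $i$, with density $r_i$. Then $\tau(t)=1/(2\alpha_0)$ for all $t$.

For $\alpha\ge\alpha_0$, apply Lemma 5 with $t=0$. For $\alpha<\alpha_0$, fix a positive $\varepsilon<(1-\alpha/\alpha_0)/8$ and apply Lemma 3 with $t\to\infty$. ∎

The next theorem shows that learnable tasks can have any rate, even though both classes are Boolean.

**Theorem 12.** *For every nonincreasing $T:(0,1)\to[1,\infty)$, there is a $1$-learnable Boolean class $\mathcal D$ such that, for all $\varepsilon\in(0,1/32]$,*
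$$T(\varepsilon)\le\mathsf{SAMP}_1(\mathcal D,\varepsilon,1/3)\le O\big(\varepsilon^{-2}\log^2(1/\varepsilon)\,T(\varepsilon/128)\big).$$

*Proof.* For $i\ge1$, put $t_i=\lceil T(2^{-i-5})\rceil+2i+20$. This sequence is strictly increasing. For each $i$, let $\Gamma$ contain the profile whose only active index is $t_i$, with density $(1-2^{-i})/2$. Given $\varepsilon$, choose $i\ge1$ with $2^{-i-5}<\varepsilon\le2^{-i-4}$.

We have $2\tau(t_i-1)=1-2^{-i}<1-8\varepsilon$. By Lemma 3, the sample complexity exceeds $t_i-2i-20\ge T(\varepsilon)$.

We also have $2\tau(t_{i+6})=1-2^{-i-7}\ge1-\varepsilon/4$. Since $2^{-i-11}\ge\varepsilon/128$,
$$h(t_{i+6})=(i+7)(t_{i+6}+1)=O\big(i^2\,T(\varepsilon/128)\big).$$
Lemma 5 gives the upper bound, and it gives a finite bound for every $\delta$. ∎

### 5.3 General Predictor Classes

Call $\mathcal P$ *separated* if there are $p_0,p_1\in\mathcal P$ and $\gamma>0$ such that $p_1(x)-p_0(x)\ge\gamma$ for infinitely many $x$.

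**Theorem 13.** *If $\mathcal P$ is separated, there is a Boolean class $\mathcal D$ for which $(\mathcal P,\mathcal D)$ is not $\alpha$-learnable for any $\alpha$. If $\mathcal P$ is finite and not separated, then $(\mathcal P,\mathcal D)$ is $3$-learnable for every $\mathcal D\subseteq[-1,1]^X$.*

*Proof.* Suppose $\Delta=p_1-p_0$ is at least $\gamma$ on an infinite set $Y$. Identify $Y$ with the domain of the class $\mathcal D$ from Theorem 11 with $\alpha_0=\infty$, and extend its distinguishers by zero. Since admissible sets are closed under taking subsets, every bounded $f$, with positive and negative parts $f_+$ and $f_-$, satisfies
$$\|f\|_{\mu,\mathcal D}=\max\{F(f_+\mu),F(f_-\mu)\}.\tag{6}$$

We turn an $\alpha$-learner for $\mathcal P$ into an $(\alpha/\gamma)$-learner for $\mathcal P_{01}$ on $Y$, which is impossible. Given an instance $(\mu,p^*)$ on $Y$, replace each outcome $o$ by a draw from $\mathrm{Ber}(p_o(x))$. The new target is $q^*=p_0+\Delta p^*$. The errors of $p_0$ and $p_1$ for this target are $F(\Delta a)\le F(a)$ and $F(\Delta b)\le F(b)$.

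If the learner returns $q$, let $p$ be $(q-p_0)/\Delta$ clipped to $[0,1]$. Then $(p-p^*)_\pm\le(q-q^*)_\pm/\gamma$ on $Y$. Whenever the learner succeeds, (6) gives
$$\|p-p^*\|_{\mu,\mathcal D}\le\big(\alpha\min\{F(a),F(b)\}+\varepsilon\big)/\gamma,$$
as required.

Now let $\mathcal P$ be finite and not separated, and put $\eta=\varepsilon/7$. Outside some finite set $Y$, all members of $\mathcal P$ agree within $\eta$. We take two independent samples, each large enough that the estimates below fail with probability at most $\delta/2$.

The first sample estimates the masses of the points of $Y$ within total error $\eta$. This determines $\mu((p-q)d)$ within $2\eta$, simultaneously for all $p,q\in\mathcal P$ and $d\in\mathcal D$. We can therefore choose $d_{pq}\in\mathcal D$ with
$$|\mu((p-q)d_{pq})|\ge\|p-q\|_{\mu,\mathcal D}-5\eta.$$
The second sample estimates $\mu((r-p^*)d_{pq})$ within $\eta$ for all $r,p,q\in\mathcal P$. Output the $r$ whose largest absolute estimate is smallest. Then $|\mu((r-p^*)d_{pq})|\le\mathrm{OPT}+2\eta$ for all $p,q$.

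Let $\tilde p\in\mathcal P$ be optimal. Testing with $d_{r\tilde p}$ gives $\|r-\tilde p\|_{\mu,\mathcal D}\le2\,\mathrm{OPT}+7\eta$. Hence $\mathrm{err}(r)\le3\,\mathrm{OPT}+\varepsilon$. ∎

## 6 A Non-Local Characterization

Theorem 6 leaves room for quantities that compare a sample with an arbitrarily large population. We show that one such quantity nearly determines the optimal factor for $\mathcal P_{01}$.

Let $\hat\nu_N$ be the empirical distribution of $N$ independent draws from a distribution $\nu$. The *overfitting ratio* $R(\mathcal D)$ is the infimum of the numbers $r\ge1$ with the following property: for every $\eta>0$ there is an $N_0$ such that
$$\mathbb E\,F(\hat\nu_N)\le rF(\nu)+\eta\quad\text{for all }N\ge N_0\text{ and all distributions }\nu.\tag{7}$$
If no such $r$ exists, $R(\mathcal D)=\infty$. A finite infimum is attained, because $F(\nu)\le1$.

**Theorem 14.** *Let $\mathcal D\subseteq[0,1]^X$ and $\alpha\ge1$. If $R(\mathcal D)\le2\alpha$, then $(\mathcal P_{01},\mathcal D)$ is $\alpha$-learnable. If it is $\alpha$-learnable, then $R(\mathcal D)\le2\alpha+1$. In particular, some finite factor is achievable exactly when $R(\mathcal D)<\infty$.*

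*Proof.* Suppose $R(\mathcal D)\le2\alpha$. Fix $\eta>0$, and take $N_0$ from (7) with $r=2\alpha$. From $n$ examples, compute $u=F(\hat a)$ and $v=F(\hat b)$. Convexity of $F$ gives $\mathbb Eu\ge F(a)$.

If $a=0$, then $u=0$. Otherwise let $\nu=a/a(X)$. Conditioned on there being $k\ge1$ positive examples, $u$ is distributed as $(k/n)F(\hat\nu_k)$. Using (7) when $k\ge N_0$, and $u\le N_0/n$ otherwise, we get
$$\mathbb Eu\le2\alpha F(a)+\eta+N_0/n.$$
The same bounds hold for $v$ and $b$. Changing one example changes each of $u,v$ by at most $1/n$. By McDiarmid's inequality, once $n$ is large in terms of $N_0$, $\eta$ and $\delta$, the hypotheses of Lemma 4 hold with parameter $3\eta$ with probability at least $1-\delta$. This proves $\alpha$-learnability.

Conversely, fix $\eta\in(0,1)$ and an $\alpha$-learner that uses $n\ge1$ examples for $\varepsilon=\delta=\eta$. Errors are at most $1$, so its expected error is at most $\alpha\,\mathrm{OPT}+2\eta$. Fix $\nu$ and $N\ge n^2/\eta$. For $y\in X^N$, let $\nu_y$ be its empirical distribution.

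Draw $y\sim\nu^N$ and consider the instance $(\nu_y/2,\nu/2)$. Its examples can be generated from fair bits $o_i$ and independent uniform indices $I_i\in[N]$: take $x_i=y_{I_i}$ if $o_i=1$, and a fresh draw from $\nu$ otherwise. The indices are distinct except with probability at most $\eta$. Conditioned on their being distinct, the expected error is therefore at most $\alpha F(\nu)/2+3\eta$. The same holds for the instance $(\nu/2,\nu_y/2)$.

We couple these two conditioned experiments. Independently draw $x_1,\dots,x_n\sim\nu$, fair bits $o_i$, a uniform tuple of distinct indices $I_i$, and $w\sim\nu^N$. Form $y^+$ from $w$ by writing $x_i$ in position $I_i$ whenever $o_i=1$. Form $y^-$ from $w$ by doing so whenever $o_i=0$. Each of $y^+$ and $y^-$ has the correct joint law with the examples, so a single run of the learner serves both experiments.

Let $p$ be its output, and let $e_+$ and $e_-$ be its errors in the two instances. By (1), every $d\in\mathcal D$ satisfies
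$$\begin{aligned}2(e_++e_-)&\ge\nu_{y^+}((1-p)d)-\nu(pd)+\nu_{y^-}(pd)-\nu((1-p)d)\\&\ge\nu_w(d)-F(\nu)-2n/N.\end{aligned}$$
Take the supremum over $d$ and then the expectation. Since $n/N\le\eta$, we obtain
$$\mathbb E\,F(\hat\nu_N)\le(2\alpha+1)F(\nu)+14\eta.$$
As $\eta$ was arbitrary, $R(\mathcal D)\le2\alpha+1$. ∎

We finish by showing that hardness always has *some* finite witness, for all predictor and distinguisher classes. Thus item 3 of Theorem 7 cannot be extended to all finite sets $S$, even on a countably infinite domain.

**Lemma 15.** *For every pair $(\mathcal P,\mathcal D)$, the quantity $\mathsf{SAMP}_\alpha(\mathcal P,\mathcal D,\varepsilon,\delta)$ is the supremum of its values on finite restrictions.*

*Proof.* Restriction does not increase sample complexity. For the other inequality, let $X_1\subseteq X_2\subseteq\cdots$ be finite sets with union $X$, and suppose each has a learner $\mathcal A_k$ that uses $n$ examples. Extend its outputs by zero outside $X_k$, and let it output zero on samples not contained in $X_k$.

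The space $[0,1]^X$ is compact and metrizable, and there are countably many samples. Along some subsequence, the output law of $\mathcal A_k$ therefore converges weakly on every sample. The limits define a learner $\mathcal A$.

Fix $(\mu,p^*)$ and $\eta>0$. Conditioning $\mu$ on $X_k$ changes all errors, uniformly, by $o(1)$. It also changes the law of the sample by $o(1)$ in total variation. Hence, on the instance $(\mu,p^*)$, the output of $\mathcal A_k$ lies in
$$\{p:\mathrm{err}(p)\le\alpha\,\mathrm{OPT}+\varepsilon+\eta\}$$
with probability at least $1-\delta-o(1)$. This set is closed, because $|\mathrm{err}(p)-\mathrm{err}(q)|\le\mu(|p-q|)$. By the portmanteau theorem, the output of $\mathcal A$ lies in it with probability at least $1-\delta$. Now let $\eta\downarrow0$. ∎

## Appendix A: A Helper Lemma

**Lemma 16.** *Let $1\le m\le j$. Choose a random slab of density $r$ in $\mathbb F^j$, and draw $m$ independent uniform points from it. Their joint law is within total variation distance $2^{m-j+1}$ of the uniform law on $(\mathbb F^j)^m$.*

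*Proof.* Let $q=|\mathbb F|$, so that $r\ge1/q$. The density of the joint law with respect to the uniform law is
$$\Lambda(z_1,\dots,z_m)=r^{-m}\Pr_\ell[\ell(z_1),\dots,\ell(z_m)\in C],$$
where $\ell$ is a uniform non-constant affine map.

On an affinely independent tuple, a map drawn uniformly from *all* affine maps takes independent uniform values. Such a map is constant with probability $q^{-j}$. On these tuples, therefore,
$$\Lambda\ge r^{-m}(r^m-q^{-j})\ge1-q^{m-j}.$$
A uniform tuple is affinely dependent with probability at most $\sum_{i=1}^{m-1}q^{i-1-j}\le q^{m-j}$. The total variation distance equals $\mathbb E(1-\Lambda)_+$ under the uniform law, so it is at most $2q^{m-j}\le2^{m-j+1}$. ∎
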